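# Critical Values of Vector-Valued n-Set Functions Depending on Finitely Many Integrals

Claude

*Autonomous unpublished manuscript*

We study $\mathbb R^m$-valued $n$-set functions that are smooth functions of $N>m$ integrals with $C^r$ integrands on $[0,1]^d$. Their values at the points satisfying the first-order necessary condition for a weak local minimum have Hausdorff dimension at most $\min\{m,\ m-1+(N-m)/\max(2,1+r/d)\}$, and no smaller bound holds. For $N\ge m+3$, these values form a null set if $r>d(N-m-1)$ and can contain an open set if $r<d(N-m-1)$.

## 1. INTRODUCTION

Fix a finite atomless measure space $(X,\Gamma,\mu)$ with separable $L_1$, and differentiable $n$-set functions $F:\Gamma^n\to\mathbb R^m$ and $G:\Gamma^n\to\mathbb R^p$. For $c\in\mathbb R^p$, consider the problem

$$\text{minimize } F(\Omega)\ \text{ subject to }\ \Omega=(\Omega_1,\dots,\Omega_n)\in\Gamma^n,\quad G(\Omega)\leqq c. \tag{P}$$

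In [14], Morris introduced derivatives of set functions, and in [5], Corley extended them to $n$ sets. In [12, Theorem 3], Lin proved that every weak local minimum $\Omega$ of (P) satisfies

$$\lambda\cdot DF(\Omega;\Lambda)+u\cdot DG(\Omega;\Lambda)\ge0\ \text{ for all }\Lambda\in\Gamma^n,\qquad u\cdot(G(\Omega)-c)=0 \tag{1}$$

for some nonzero $(\lambda,u)\in\mathbb R^m_+\times\mathbb R^p_+$. Here $DF(\Omega;\Lambda)$ is the linear part of $F(\Lambda)-F(\Omega)$. Lin obtained $\lambda\ne0$ in [12, Theorem 4] under the regularity condition

$$G(\Omega)-c+DG(\Omega;\Lambda)<0\quad\text{for some }\Lambda\in\Gamma^n, \tag{2}$$

and proved a converse in [12, Theorem 5] under local convexity.

For smooth problems in finitely many real variables, Sard's theorem adds two facts that need no convexity. For almost every $c$, the regularity condition holds, and the necessary condition rules out almost every value of the objective. In this paper, we find how far these facts extend to smooth functions of $N$ integrals.

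Let $X=[0,1]^d$, let the integrands be of class $C^r$, and let $N>m$. Write $\operatorname{cv}(F)$ for the set of values of $F$ at the points that satisfy (1) when there are no constraints. Theorems 1, 7, and 9 give

$$\sup_F\ \dim_H\operatorname{cv}(F)=\min\Big\{m,\ m-1+\frac{N-m}{\max(2,\,1+r/d)}\Big\}. \tag{3}$$

The set $\operatorname{cv}(F)$ is null if $N\le m+2$ or $r>d(N-m-1)$. If $N\ge m+3$ and $r<d(N-m-1)$, it can have interior points, even when $F$ is quadratic in the integrals. Likewise, for $N\ge4$, condition (2) holds at all feasible points for almost every $c$ if $r>d(N-2)$, and it can fail for an open set of $c$ if $r<d(N-2)$ (Corollary 10). We do not decide the cases in which $r$ equals the threshold.

The range of the integrals is a convex body, usually nonsmooth. Convexity alone gives the number $2$ in (3). That part adapts the results of Fu [7] and of Rataj and Zajíček [16] on distance functions and d.c. functions, and it gives no information when $N\ge m+3$. The Sard theorems of Ioffe [10], of Barbet *et al.* [2], and of Lerario *et al.* [11] assume, respectively, a tame structure, a selection from a finite-dimensional smooth family, and exponentially good finite-dimensional approximation. None of these is assumed here. The new results are the exponent $1+r/d$ and its sharpness. They show that integrating over more variables makes the smoothness requirement stronger.

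The upper bound follows Yomdin's method of semialgebraic approximation [17], combined with Guth's partition theorem [9]. The examples end by adding Cantor sets of critical values, as in Grinberg [8].

## 2. PRELIMINARY

Inequalities between vectors are componentwise. We give $\Gamma^n$ the pseudometric $(\sum_i\mu(\Omega_i\triangle\Lambda_i)^2)^{1/2}$. A feasible $\Omega$ is a *weak local minimum* if no feasible $\Lambda$ near it has $F(\Lambda)<F(\Omega)$.

DEFINITION 2.1. A function $F:\Gamma^n\to\mathbb R^m$ *depends on $N$ integrals* if

$$F(\Omega)=\varphi(I(\Omega)),\qquad I(\Omega)=\sum_{i=1}^n\int_{\Omega_i}g^i\,d\mu,$$

where $\varphi:\mathbb R^N\to\mathbb R^m$ is $C^\infty$ and the integrands $g^i:X\to\mathbb R^N$ are bounded and measurable.

Such an $F$ is differentiable in the sense of [12], with $DF(\Omega;\Lambda)=D\varphi(I(\Omega))(I(\Lambda)-I(\Omega))$.

DEFINITION 2.2. A point $\Omega$ is *critical* for $F$ if there is a nonzero $\lambda\in\mathbb R^m_+$ such that $\lambda\cdot DF(\Omega;\Lambda)\ge0$ for all $\Lambda\in\Gamma^n$. The set of values of $F$ at its critical points is $\operatorname{cv}(F)$.

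DEFINITION 2.3. For real $r>0$, a function is of class $C^r$ if its derivatives of order $\lceil r\rceil-1$ exist and are Hölder continuous with exponent $r-\lceil r\rceil+1$. The cube $[0,1]^d$ always carries Lebesgue measure.

By Lyapunov's theorem, $Z=I(\Gamma^n)$ is compact and convex. Criticality means that $\nu=-D\varphi(y)^T\lambda$ is an outer normal to $Z$ at $y=I(\Omega)$. If $\nu=0$, then $D\varphi(y)$ has rank less than $m$. The image under $\varphi$ of all points of such rank has Hausdorff dimension at most $m-1$ [6, 3.4.3]. We may therefore disregard these points in the upper bounds.

A semialgebraic set has *bounded complexity* if the number of variables and the number and degrees of its defining polynomials are bounded. The coefficients are unrestricted. For a map, the term refers to its graph.

Throughout, "bounded," $O(\cdot)$, and $\asymp$ involve constants independent of the parameters $\varepsilon,T,M$ below. The constants may depend on the fixed data, on the exponent $\eta$, and on the bounds in the hypotheses. We use the following known facts.

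**(A)** Bounded complexity is preserved by a bounded number of Boolean operations and projections. A set of bounded complexity has boundedly many components, each of bounded complexity. Two points of a component are joined in it by a path of bounded complexity. Along such a path, a polynomial of bounded degree has boundedly many intervals of monotonicity [3, 17].

**(B)** For $T$ sets of bounded complexity in $\mathbb R^k$, there is a cylindrical decomposition compatible with them that has $O(T^{c(k)})$ cells of bounded complexity [3].

**(C)** In a fixed box, a polynomial $a$ of bounded degree whose largest coefficient has modulus $1$ satisfies $\operatorname{meas}\{|a|\le t\}=O(t^{c})$ for a fixed $c>0$. In the same box, the $\tau$-neighborhood of the boundary of a set of bounded complexity has measure $O(\tau)$. See [17].

**(D)** Consider the zero sets of $T$ nonzero polynomials of bounded degree on $\mathbb R^k$. For every $E\ge1$, there is a nonzero polynomial of degree at most $E$ such that the complement of its zero set has at most $C_2E^k$ components, each meeting at most $C_1T/E$ of the given sets. The constants do not depend on $E$ [9, Theorem 0.3].

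**(E)** Given a random hyperplane in $\mathbb R^k$ (possibly empty), a complexity bound, and $M\ge2$, there are $O(M\log M)$ hyperplanes with the following property. Every set within the complexity bound that misses all of them meets the random hyperplane with probability less than $1/M$. This is the net theorem for semialgebraic ranges [13, Chapter 10].

## 3. MAIN RESULTS

We begin with the bound that uses only the convexity of $Z$.

THEOREM 1. *Let $F:\Gamma^n\to\mathbb R^m$ depend on $N\ge m$ integrals. Then $\dim_H\operatorname{cv}(F)\le m-1+(N-m)/2$. If $N\le m+2$, then $\operatorname{cv}(F)$ is Lebesgue null.*

*Proof.* After renumbering the criteria, it suffices to consider $\varphi(Y)$, where $Y$ is the compact set of points of $\partial Z$ having a multiplier with $\lambda_m=\max_j\lambda_j=1$.

For $y,y'\in Y$, Taylor's formula gives $\lambda\cdot(\varphi(y')-\varphi(y))\ge-C|y'-y|^2$, where $\lambda$ is the multiplier at $y$. Exchanging the two points, we get

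$$|\varphi_m(y')-\varphi_m(y)|\le\sum_{j<m}|\varphi_j(y')-\varphi_j(y)|+C|y'-y|^2. \tag{4}$$

Cover $\partial Z$ by $O(\delta^{1-N})$ cubes of side $\delta$. By (4), the image of the part of $Y$ in one cube is covered by $O(\delta^{1-m})$ cubes of side $\delta^2$. This proves the dimension bound, and hence nullity for $N\le m+1$.

Let $N=m+2$. Near a point where $D\varphi$ has rank $m$, there is a coordinate projection $\pi$ onto $\mathbb R^2$ such that $(\varphi,\pi)$ is a diffeomorphism. In a small closed ball about this point, consider the points of $Y$ with prescribed values of $\varphi_1,\dots,\varphi_{m-1}$. For these points, (4) gives

$$|\varphi_m(y')-\varphi_m(y)|\le C|\pi y'-\pi y|^2.$$

By Whitney's extension theorem, their $\varphi_m$-values are critical values of a $C^{1,1}$ function on $\mathbb R^2$. Such values form a null set [4]. Fubini's theorem completes the proof. Q.E.D.

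To use the smoothness of the integrands, we replace them by Taylor polynomials on $M$ small cubes. The support function of $Z$ is then approximated by a sum of $M$ integrals, which need not be semialgebraic. The next four lemmas allow us to replace this sum locally by a single polynomial of bounded degree. The first uses the classical splitting of a polynomial after a Tschirnhaus transformation, as in [15].

LEMMA 2. *Fix $k\ge1$, $\eta>0$, and a bounded set of coefficient vectors $c\in\mathbb C^k$. For each small $\varepsilon>0$, there is a list of $O(\varepsilon^{-\eta})$ polynomials $\pi$ of bounded degree such that every root of $t^k+c_1t^{k-1}+\dots+c_k$ is within $\varepsilon$ of $\pi(c)$ for some listed $\pi$.*

*Proof.* We use induction on $k$, the case $k=1$ being clear. An error $O(\varepsilon)$ suffices. After a translation of $t$ by $c_1/k$, we may assume that $c_1=0$.

If $\max_i|c_i|^{1/i}\le\varepsilon$, use $\pi=0$. Otherwise, for one of $O(\log(1/\varepsilon))$ powers of two $\rho$, the vector $(c_i/\rho^i)_i$ lies in the compact set

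$$K=\{c:\ c_1=0,\ \tfrac12\le\max_i|c_i|^{1/i}\le1\}.$$

This scaling divides the roots by $\rho$, so it suffices to treat $K$.

A polynomial in $K$ has at least two distinct roots. Near each point of $K$, it therefore splits into two monic factors of smaller degree whose coefficients are holomorphic in $c$. Finitely many such neighborhoods cover $K$.

Cover $K$ by $O(\varepsilon^{-\eta/3})$ balls of radius $\varepsilon^{\eta/(6k)}$. On each ball, Taylor polynomials of bounded degree approximate the coefficients of the factors within $O(\varepsilon^k)$. Every root of an exact factor is then within $O(\varepsilon)$ of a root of the approximate monic factor. Apply the induction hypothesis to the latter with exponent $\eta/3$, and compose the polynomials. The resulting list has size $O(\varepsilon^{-2\eta/3}\log(1/\varepsilon))$. Q.E.D.

LEMMA 3. *Let $f$ be a bounded map of bounded complexity on a fixed box, and let $\eta>0$. For each small $\varepsilon>0$, there are a cylindrical decomposition of the box into $O(\varepsilon^{-\eta})$ cells of bounded complexity and a bounded map $\tilde f$, polynomial of bounded degree on each cell, such that $\int|f-\tilde f|=O(\varepsilon)$.*

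*Proof.* By (B), we may treat the components separately and assume that $|f|\le1$. Some nonzero polynomial $H(z,t)$ of bounded degree vanishes on the graph of $f$. Let $j\ge1$ be its degree in $t$.

Normalize $H$ so that the largest coefficient among $H(\cdot,2),\dots,H(\cdot,j+2)$ has modulus $1$, and let this coefficient occur in $a=H(\cdot,t_0)$. By Lagrange interpolation, all coefficients of $H$ are bounded. Write

$$H(z,t_0+s)=a(z)+\sum_{i=1}^ja_i(z)s^i.$$

The function $w=a/(f-t_0)$ satisfies

$$w^j+\sum_{i=1}^ja_ia^{i-1}w^{j-i}=0,\qquad |w|\asymp|a|.$$

By (C), there is a fixed $K$ such that $|a|\ge\varepsilon^K$ outside a set of measure $O(\varepsilon)$.

Let $\eta'>0$. Lemma 2 gives $O(\varepsilon^{-\eta'})$ polynomials in $z$, one of which is within $\varepsilon^{K+1}$ of $w(z)$ at each point. We take their real parts. On the range $\varepsilon^K/C\le|w|\le C$, the function $1/w$ is approximated with relative error $\varepsilon$ by one of $O(\varepsilon^{-\eta'}\log(1/\varepsilon))$ Taylor polynomials of bounded degree. To see this, use intervals of relative length $\varepsilon^{\eta'}$.

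Since $f=t_0+a/w$, we obtain $O(\varepsilon^{-3\eta'})$ polynomials $\pi$ of bounded degree such that the sets $\{|f-\pi|\le C\varepsilon\}$ cover the box up to measure $O(\varepsilon)$. Apply (B) to these sets. On a cell contained in one of them, let $\tilde f$ be the corresponding $\pi$. On the other cells, let $\tilde f=0$. Finally, take $\eta'$ small. Q.E.D.

LEMMA 4. *Let $B$ be a fixed box, let $e:B\times[0,1]^d\to\mathbb R^l$ be bounded and of bounded complexity, and let $0<\eta<1$. For each small $\varepsilon>0$, there are $O(\varepsilon^{-\eta})$ maps $e_i$ on $B$ and a function $E\ge0$ with $\int_BE=O(\varepsilon)$ such that*

$$\Big|\int e(\xi,x)\,dx-\sum_ie_i(\xi)\Big|\le E(\xi),$$

$$\int|v\cdot e(\xi,x)|\,dx+E(\xi)|v|\ \asymp\ \sum_i|v\cdot e_i(\xi)|+E(\xi)|v|$$

*for all $\xi\in B$ and $v\in\mathbb R^l$. Each $e_i$ is a polynomial map of bounded degree times the indicator of a set of bounded complexity.*

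*Proof.* For $d=0$, this is Lemma 3. For $d\ge1$, apply Lemma 3 to $e$ with exponent $\eta/3$, and write $x=(x',x_d)$. Only the cells of the form $\alpha(\xi,x')<x_d<\beta(\xi,x')$ contribute to integrals in $x_d$.

Let $b$ bound the degrees of $\tilde e$. Let $t_j$ and $w_j>0$ be the nodes and weights of Gaussian quadrature on $[0,1]$ with $b+1$ nodes. For polynomials $q$ of degree at most $b$,

$$\int_0^1q=\sum_jw_jq(t_j),\qquad\int_0^1|q|\asymp\sum_jw_j|q(t_j)|.$$

The second relation holds because both sides are norms on a space of bounded dimension.

Integration over the fiber of a cell can thus be replaced, in both assertions, by a sum over the maps

$$w_j(\beta-\alpha)\,\tilde e(\xi,x',\alpha+t_j(\beta-\alpha)),$$

extended by zero outside the base of the cell. There are $O(\varepsilon^{-\eta/3})$ such maps, and they are bounded and of bounded complexity. Apply the induction hypothesis to each with accuracy $\varepsilon^2$ and exponent $\eta/3$. Let $E$ be the sum of the resulting error functions and $\int|e-\tilde e|\,dx$. Q.E.D.

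The following iteration of (D) is of the kind used in [1].

LEMMA 5. *Let $\eta>0$, and let $T\ge2$ sets of bounded complexity in $\mathbb R^k$ be given. There are $O(T^{k+\eta})$ connected open sets of bounded complexity that cover $\mathbb R^k$ up to a null set, each contained in or disjoint from each given set.*

*Proof.* The boundary of each given set lies in the zero set of a nonzero polynomial of bounded degree. Apply (D) to these zero sets with a large fixed $E$. In each resulting piece, repeat the operation with the zero sets that meet the piece.

After $j=\lfloor\log T/\log(E/C_1)\rfloor+1$ steps, no piece meets any of the zero sets. The number of pieces is at most $(C_2E^k)^j$, which is $O(T^{k+\eta/2})$ for large $E$.

Each piece is an intersection of $j=O(\log T)$ sets of bounded complexity. By (B), it splits into $O(j^{c(k)})$ cells of bounded complexity. Keep the open cells. Q.E.D.

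Now let $X=[0,1]^d$ and let the integrands be $C^r$. Replacing $X$ by $n$ disjoint copies of itself, we write $I(\Omega)=\int_\Omega g$ with a single set $\Omega$.

Assume that $D=N-1\ge1$, and put $B=[-2,2]^D$. We split vectors in $\mathbb R^N$ as $y=(y_0,y_*)\in\mathbb R\times\mathbb R^D$. Call $(\xi,y)$ a *normal pair* if $y$ maximizes $(1,\xi)\cdot y$ over $Z$.

LEMMA 6. *Fix $0<\eta<1$. Let $M$ be the $d$th power of a large integer, and put $\varepsilon=M^{-1-r/d}$. There are $O(M^{D+\eta})$ sets $L\subset B\times\mathbb R^N$ of bounded complexity with the following properties.*

(i) *The projection of each $L$ to $\mathbb R^N$ has diameter $O(1/M)$.*

(ii) *Along every path of bounded complexity in $L$, we have $\int(1,\xi)\cdot dy=O(\varepsilon)$.*

(iii) *For every normal pair $(\xi,y)$ with $\xi\in[-1,1]^D$, some $L$ contains a point $(\tilde\xi,y)$ with $|\tilde\xi-\xi|=O(\varepsilon)$.*

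*Proof.* **Step 1: Smoothing the support function.** Divide each unit cube into $M$ equal cubes. On each of them, replace $g$ by a Taylor polynomial $P$, so that $|g-P|=O(M^{-r/d})$. Put

$$\ell_\xi=(1,\xi)\cdot g,\qquad\pi_\xi=(1,\xi)\cdot P.$$

Choose $\sigma=C_0M^{-r/d}$ so that $|\ell_\xi-\pi_\xi|\le\sigma/2$ for $\xi\in B$. Thus $\varepsilon\asymp\sigma/M$. Put $\kappa=\varepsilon/M$ and $\Phi_a(t)=\frac1{2a}\int_{-a}^a(t-s)_+\,ds$, and define

$$h(\xi)=\int(\ell_\xi)_+,\qquad h_1(\xi)=\int\Phi_\sigma(\pi_\xi),\qquad h_2(\xi)=\int\Phi_\kappa(\ell_\xi).$$

Then $h(\xi)=\max_{y\in Z}(1,\xi)\cdot y$ and $|h-h_2|=O(\kappa)$. The gradients of $h_1$ and $h_2$ have Lipschitz constants $O(1/\sigma)$ and $O(1/\kappa)$, respectively.

We measure errors in the gradient by the norms

$$\|v\|_\xi=\int(2-|\pi_\xi|/\sigma)_+\,|v\cdot P_*|\,dx+\sigma|v|,\qquad v\in\mathbb R^D.$$

As a function of $\xi$, this expression has Lipschitz constant $O(|v|/\sigma)$.

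If $(\zeta,y)$ is a normal pair, $\xi\in B$, and $|\xi-\zeta|=O(\varepsilon)$, then

$$|v\cdot(y_*-\nabla h_1(\xi))|=O(\|v\|_\xi). \tag{5}$$

Indeed, $y=\int_\Omega g$ with $\{\ell_\zeta>0\}\subset\Omega\subset\{\ell_\zeta\ge0\}$ up to null sets. For large $M$, we have $|\ell_\zeta-\pi_\xi|\le\sigma$. Hence $\chi_\Omega=\Phi_\sigma'(\pi_\xi)$ wherever $|\pi_\xi|>\sigma$, and elsewhere they differ by at most $1$. Replacing $g_*$ by $P_*$ costs $O(\sigma|v|)$. This proves (5).

**Step 2: The regions.** Put $\tau=M^{-K}$, with a fixed $K$ so large that

$$\tau\le\varepsilon^2,\qquad M^{D+1}\tau=o((\kappa/M)^D). \tag{6}$$

On each small cube, rescaled to the unit cube, apply Lemma 4 with accuracy $\tau^{D+2}$ to $\Phi_\sigma(\pi_\xi)$ and to $(2-|\pi_\xi|/\sigma)_+P_*$. For any fixed $\eta'>0$, we can arrange that only $O(M^{1+\eta'})$ sets of bounded complexity occur in all these applications.

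Add to these sets the hyperplanes $\xi_i=j/M$ with $|j|\le2M$. Add also the hyperplanes given by (E) for each of the two random hyperplanes

$$\begin{aligned}&\{\xi:\pi_\xi(x)=s\},&&(x,s)\text{ uniform in }X\times[-2\sigma,2\sigma],\\ &\{\xi:\ell_\xi(x)=s\},&&(x,s)\text{ uniform in }X\times[-\kappa,\kappa].\end{aligned} \tag{7}$$

In (E), we use the complexity bound of the output of Lemma 5. This bound does not depend on which hyperplanes are added.

With $\eta'$ small, Lemma 5 gives $O(M^{D+\eta})$ connected open regions $R\subset B$ that cover almost all of $B$. Each has bounded complexity and diameter $O(1/M)$. Each meets either random hyperplane in (7) with probability less than $1/M$.

On a region $R$, all the maps supplied by Lemma 4 are polynomials. Sum over the small cubes, with weights $1/M$. We obtain a polynomial $q$, polynomial maps $e_i$, all of bounded degree, and a function $E$ with $\int_BE=O(\tau^{D+2})$, such that on $R$

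$$|h_1-q|\le E,\qquad\|v\|_\xi+E|v|\asymp\sum_i|v\cdot e_i(\xi)|+(\sigma+E)|v|. \tag{8}$$

The sum in (8) is a seminorm of the vector of monomials $(\xi^\alpha v_j)$, whose dimension is bounded. By John's ellipsoid theorem, it is $\asymp|A(\xi)v|$ for a polynomial matrix $A$ of bounded size and degree.

Let $R^\circ$ be the set of centers of closed balls of radius $\tau$ contained in $R$. Put

$$w(\xi,v)=\max_{|\zeta-\xi|\le\tau}|A(\zeta)v|+\sigma|v|.$$

Both $R^\circ$ and $w$ have bounded complexity. We claim that, for $\xi\in R^\circ$,

$$q(\xi)-h_1(\xi)=O(\varepsilon),\qquad\nabla q(\xi)-\nabla h_1(\xi)=O(\sigma),\qquad w(\xi,v)\asymp\|v\|_\xi. \tag{9}$$

On the ball of radius $\tau$ about $\xi$, the mean of $E$ is $O(\tau^2)$. The polynomial $q$ therefore differs in mean by $O(\tau^2/\sigma)$ from the affine function tangent to $h_1$ at $\xi$. Equivalence of norms on polynomials gives errors $O(\tau^2/\sigma)$ in the value and $O(\tau/\sigma)$ in the gradient. By (6), the first two estimates follow.

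For the third, average the second relation in (8) over the ball. The mean and the maximum of $|A(\zeta)v|$ are comparable, while $\|v\|_\zeta$ varies by $O(\tau|v|/\sigma)=o(\sigma)|v|$. This proves (9).

**Step 3: Variation within a region.** Every path $\xi(t)$ of bounded complexity in $R$ satisfies

$$\int\|\dot\xi\|_{\xi(t)}\,dt=O(\varepsilon). \tag{10}$$

By (A), its Euclidean length is $O(1/M)$, which accounts for the term $\sigma|\dot\xi|$. By the area formula, the other term is at most

$$2\int_X\int_{-2\sigma}^{2\sigma}\#\{t:\pi_{\xi(t)}(x)=s\}\,ds\,dx.$$

The integrand is bounded almost everywhere by (A). It vanishes unless the first hyperplane in (7) meets $R$. The integral is therefore $O(\sigma/M)$, proving (10).

For almost every $t$, the derivative of $h(\xi(t))$ is $\dot\xi\cdot y_*$, where $(\xi(t),y)$ is any normal pair. By (A), (5), and (10), the function $h-h_1$ varies by $O(\varepsilon)$ on $R$.

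Next, $\nabla h_2(\xi)$ is $\mu(X)$ times the mean of $\chi_{\{\ell_\xi(x)>s\}}\,g_*(x)$ over $X\times[-\kappa,\kappa]$. The indicator is constant on $R$ unless the second hyperplane in (7) meets $R$. Hence there are constants $c_R\in\mathbb R$ and $u_R\in\mathbb R^D$ such that

$$h-h_1=c_R+O(\varepsilon),\qquad\nabla h_2=u_R+O(1/M)\quad\text{on }R. \tag{11}$$

**Step 4: The sets $L$.** For a large constant $C$, let $L_R$ consist of the pairs $(\xi,y)$ with $\xi\in R^\circ$ and

$$\begin{gathered}|y_*-u_R|\le C/M,\qquad|(1,\xi)\cdot y-q(\xi)-c_R|\le C\varepsilon,\\ |v\cdot(y_*-\nabla q(\xi))|\le Cw(\xi,v)\quad\text{for all }v.\end{gathered} \tag{12}$$

These sets have bounded complexity. On $L_R$, we have $y_0=h(\xi)-\xi\cdot y_*+O(\varepsilon)$. Since $h$ is Lipschitz and both $\xi$ and $y_*$ vary by $O(1/M)$, property (i) follows.

For (ii), use the identity

$$(1,\xi)\cdot dy=d\big[(1,\xi)\cdot y-q(\xi)\big]-(y_*-\nabla q(\xi))\cdot d\xi.$$

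The first term has integral $O(\varepsilon)$ by (12). So does the second, by (12), (9), and (10).

For (iii), let $(\xi,y)$ be a normal pair with $\xi\in[-1,1]^D$. The function $h(\zeta)-y_*\cdot\zeta$ attains its minimum at $\xi$. Consequently,

$$h_2(\zeta)-y_*\cdot\zeta+|\zeta-\xi|/M$$

attains its minimum over $\mathbb R^D$ at a point $\zeta$ with $|\zeta-\xi|=O(\kappa M)=O(\varepsilon)$. At this point, $|\nabla h_2(\zeta)-y_*|\le1/M$.

By (C), the sets $R^\circ$ cover $B$ up to measure $O(M^{D+1}\tau)$. By (6), some $R^\circ$ contains a point $\tilde\xi$ within $\kappa/M$ of $\zeta$. Then

$$\nabla h_2(\tilde\xi)=y_*+O(1/M),\qquad(1,\tilde\xi)\cdot y=h(\tilde\xi)+O(\varepsilon).$$

Together with (5), (9), and (11), these estimates show that $(\tilde\xi,y)$ satisfies (12) when $C$ is large. Q.E.D.

Applying Lemma 6, we obtain the main upper bound.

THEOREM 7. *Let $X=[0,1]^d$, and let $F:\Gamma^n\to\mathbb R^m$ depend on $N\ge m$ integrals with $C^r$ integrands. Then*

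$$\dim_H\operatorname{cv}(F)\le m-1+\frac{(N-m)d}{r+d}.$$

*In particular, $\operatorname{cv}(F)$ is Lebesgue null if $r>d(N-m-1)$.*

*Proof.* Theorem 1 covers $N=1$, so let $N\ge2$. Divide the critical points with nonzero normal into countably many classes. After rescaling $\lambda$, permuting coordinates, and changing signs of coordinates in $\mathbb R^N$, we may assume that all points of a class satisfy

$$-D\varphi(y)^T\lambda=(1,\xi),\qquad\xi\in[-1,1]^D,\qquad|\lambda|\le a,\qquad\lambda_m\ge1/a$$

with one constant $a$. It suffices to bound the dimension for one class.

Take $\eta$, $M$, $\varepsilon$, and the sets $L$ from Lemma 6. Cover $Z$ by $O(M^\eta)$ cubes $U$ of side $M^{-\eta/N}$. On each $U$, a Taylor polynomial $\psi$ of bounded degree approximates $\varphi$ within $\varepsilon$ in the $C^1$ norm.

For each $L$, each $U$, and each cube $W$ of the $\varepsilon$-grid in $\mathbb R^{m-1}$, let $\mathcal K$ be the set of triples $(\xi,y,\lambda)$ such that

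$$\begin{gathered}(\xi,y)\in L,\qquad y\in U,\qquad|\lambda|\le a,\qquad\lambda_m\ge1/a,\\ |D\psi(y)^T\lambda+(1,\xi)|\le C\varepsilon,\qquad(\psi_1,\dots,\psi_{m-1})(y)\in W.\end{gathered}$$

For $m=1$, omit $W$. By (iii), if $C$ is large, every $y$ in our class occurs in some $\mathcal K$. By (i), for given $L$ and $U$, only $O((M\varepsilon)^{1-m})$ of these sets are nonempty.

Each $\mathcal K$ has bounded complexity. Join two points of one component by a path as in (A). Divide the path into boundedly many arcs on which all $\psi_j(y)$ are monotone. On each arc,

$$\frac{|\Delta\psi_m|}{a}\le\Big|\int\lambda_m\,d\psi_m\Big|\le\Big|\int(1,\xi)\cdot dy\Big|+C\varepsilon\int|dy|+a\sum_{j<m}|\Delta\psi_j|=O(\varepsilon),$$

by (i), (ii), and the definition of $W$. Thus the values $\varphi(y)$ arising from one $\mathcal K$ are covered by boundedly many cubes of side $\varepsilon$.

The values of the whole class are therefore covered by

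$$O\big(M^{N-1+2\eta}(M\varepsilon)^{1-m}\big)=O\big(M^{N-m+2\eta}\varepsilon^{1-m}\big)$$

such cubes. Since $M=\varepsilon^{-d/(r+d)}$ and $\eta$ is arbitrary, the theorem follows. Q.E.D.

We turn to the lower bound. It requires a smooth, uniformly distributed function that is nearly constant on many small cubes. Write $Q=[0,1]^d$.

LEMMA 8. *Let $k\ge2$ be an integer, and put $b=k^d$ and $\rho=1/(8k)$. There are a number $s\ge\rho^d$, disjoint cubes $Q_i=a_i+\rho Q\subset(0,1)^d$, disjoint intervals $J_i=t_i+[0,s]\subset(0,1)$ in increasing order $(0\le i<b)$, and a function $\Psi\in C^\infty(\mathbb R^d)$ such that*

(i) *$\Psi-x_1$ has compact support in $(0,1)^d$;*

(ii) *$\Psi$ carries Lebesgue measure on $Q$ to Lebesgue measure on $[0,1]$;*

(iii) *$\Psi(a_i+\rho x)=t_i+sx_1$ for $x\in Q$.*

*Proof.* For $d=1$, take $\Psi(x)=x$ and $s=\rho$. Let $d\ge2$, put $q=k^{d-1}$, and write $x=(x_1,x')$.

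Choose $q$ translates $u_j$ of a smooth bump, with disjoint supports in $(0,1)^{d-1}$, such that $0\le u_j\le1$ and $u_j=1$ on a cube $U_j$ of side $1/(2k)$. Choose similarly $q$ translates $v_j$ in $(0,1)$, with $v_j=1$ on an interval $V_j$ of length $1/(2q)$. Put

$$\omega(t,x')=1+\frac12\Big(q\sum_ju_j(x')v_j(t)-\sum_ju_j(x')\sum_jv_j(t)\Big).$$

Then $\omega\ge1/2$, and $\omega=1$ near $\partial Q$. Its integral in $t$ over $[0,1]$ is $1$, and so is its integral in $x'$ over $[0,1]^{d-1}$. Define $\Psi$ by

$$\int_0^{\Psi(x)}\omega(t,x')\,dt=x_1.$$

The first integral identity gives (i), and the second gives (ii).

For $x'\in U_j$, the function $\omega$ is independent of $x'$, and it equals $(q+1)/2$ when $t\in V_j$. Consequently, on the product of an interval of length greater than $1/4$ with $U_j$, the function $\Psi$ is affine in $x_1$ alone, has slope $2/(q+1)$, and takes values in $V_j$.

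In the interior of each of these $q$ boxes, place $k$ cubes of side $\rho$ with disjoint projections on the $x_1$-axis. This gives (iii) with $s=2\rho/(q+1)\ge\rho^d$. Q.E.D.

THEOREM 9. *Let $X=[0,1]^d$, $r>0$, and $N>m$. Let $\gamma$ satisfy $\gamma>\max(2,1+r/d)$ and $\gamma\ge N-m$. There is a function $F:\Gamma^n\to\mathbb R^m$ depending on $N$ integrals, with $C^r$ integrands and quadratic $\varphi$, such that*

$$\dim_H\operatorname{cv}(F)\ge m-1+\frac{N-m}{\gamma}.$$

*If $\gamma=N-m$, then $\operatorname{cv}(F)$ has interior points. This choice is available whenever $N\ge m+3$ and $r<d(N-m-1)$.*

*Proof.* The function will depend on $\Omega_1$ only, so we take $n=1$. Increasing $r$, we may assume that $d<r<d(\gamma-1)$. Apply Lemma 8 with $k$ so large that

$$\vartheta:=b^{-\gamma}(2/\rho)^{r+d}=k^{-d\gamma}(16k)^{r+d}<1.$$

**Step 1: One block for each digit.** For $1\le i<b$, let $G_i$ be the open gap between $J_{i-1}$ and $J_i$. Let $G_b$ be the open gap between $J_{b-1}$ and $1$.

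Choose $\zeta\in C_c^\infty((0,1)^d)$ supported in the slabs $\{x_1\in G_i\}$. Let its integral be $\alpha>0$ over each of the first $b-1$ slabs, and $-(b-1)\alpha$ over the last. Multiplying $\zeta$ by a small constant, we arrange that $x_1+\zeta(x)\in G_i$ whenever $x_1\in G_i$.

For $f\in C_c^\infty((0,1)^d)$, define $Tf$ by $(Tf)(a_i+\rho x)=sf(x)$ on the cubes $Q_i$, and by zero elsewhere. For $j\ge0$, put

$$\theta_j=x_1+\sum_{i=0}^{j-1}T^i(\Psi-x_1),\qquad\zeta_j=T^j\zeta.$$

Then $\theta_{j+1}=\Psi$ outside the cubes $Q_i$, and $\theta_{j+1}(a_i+\rho x)=t_i+s\theta_j(x)$ for $x\in Q$. By induction, every $\theta_j$ has properties (i) and (ii) of Lemma 8. Since $s\rho^{-r}>1$, scaling gives

$$\|\theta_j+\zeta_j\|_{C^r([-1,2]^d)}\le C(s\rho^{-r})^j, \tag{13}$$

with $C$ independent of $j$.

Let $\mathcal C$ be the Cantor set generated by the maps $t\mapsto t_i+st$. Its points correspond to arbitrary sequences of digits $i_0(t),i_1(t),\ldots\in\{0,\dots,b-1\}$. For $t\in\mathcal C$, we have

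$$\{\theta_j+\zeta_j<t\}=\{\theta_j<t\},\qquad\int_{\{\theta_j<t\}}\zeta_j=\alpha(s\rho^d)^j\,i_j(t). \tag{14}$$

To see this, note that $\zeta_j$ is supported in the $b^j$ cubes of generation $j$. On each of them, $\theta_j$ is a rescaled copy of $x_1$, with values in the corresponding interval of generation $j$. Wherever $\zeta_j\ne0$, the numbers $\theta_j$ and $\theta_j+\zeta_j$ lie in the same interval disjoint from $\mathcal C$. This proves the first identity.

For the second identity, recall that $\int\zeta=0$. Only the cube whose interval contains $t$ can contribute. In that cube, exactly the first $i_j(t)$ slabs lie in $\{\theta_j<t\}$.

Choose a nonnegative $\chi_0\in C_c^\infty(-1,2)$ equal to $1$ on $[0,1]$, and put $\chi(x)=\prod_i\chi_0(x_i)$. Under the measure $\chi\,dx$, the functions $\theta_j$ and $x_1$ have the same distribution. Hence, for $0\le t\le1$,

$$\int_{\{\theta_j<t\}}\chi=c_0+c_1t,\qquad\int_{\{\theta_j<t\}}\chi\theta_j=c_2+\frac{c_1t^2}{2}, \tag{15}$$

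where $c_1>0$ and the constants do not depend on $j$.

**Step 2: A function of two integrals.** Choose disjoint cubes $X_j=z_j+\delta_j[-1,2]^d$, with $\delta_j=2^{-j}\delta_0$, inside a small subcube of $X$. Put

$$\beta_j=\beta_0\big(b^{-\gamma}/(s\rho^d)\big)^j.$$

The ratio of this sequence is at most $b^{-\gamma}\rho^{-2d}<\vartheta$. We can therefore choose $\beta_0>0$ so that $c_1\sum_j\beta_j=1$.

Define $w$ and $f$ on $X_j$ by

$$w(z_j+\delta_jx)=\beta_j\delta_j^{-d}\chi(x),\qquad f(z_j+\delta_jx)=\beta_j\delta_j^{-d}\chi(x)(\theta_j+\zeta_j)(x),$$

and by zero elsewhere. By (13), the $C^r$ norms of the $j$th pieces are at most

$$C\beta_j\delta_j^{-d-r}(s\rho^{-r})^j=O(\vartheta^j).$$

Thus $w$ and $f$ are of class $C^r$.

For $t\in\mathcal C$, let $\Omega^t$ be the union of the copies in $X_j$ of the sets $\{\theta_j<t\}\cap[-1,2]^d$. By (14) and (15),

$$\int_{\Omega^t}w=\frac{c_0}{c_1}+t,\qquad\int_{\Omega^t}f=\frac{c_2}{c_1}+\frac{t^2}2+\alpha\beta_0\sum_ji_j(t)b^{-\gamma j}.$$

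Define

$$H(\Omega)=\frac1{\alpha\beta_0}\Big[\int_\Omega f-\frac12\Big(\int_\Omega w-\frac{c_0}{c_1}\Big)^2-\frac{c_2}{c_1}\Big].$$

The derivative of $H$ at $\Omega^t$ is $(f-tw)/(\alpha\beta_0)$. By (14), it is nonpositive on $\Omega^t$ and nonnegative elsewhere. Hence $\Omega^t$ is critical, and

$$H(\Omega^t)=\sum_{j\ge0}i_j(t)b^{-\gamma j}.$$

**Step 3: Adding copies.** Put $l=N-m$. Let $H_0,\dots,H_{l-1}$ be translates of this construction in disjoint subcubes, and put $H^*=\sum_{i<l}b^iH_i$. The linear terms combine into one integral, so $H^*$ depends on $l+1$ integrals.

The critical sets in the different subcubes can be chosen independently. Therefore $\operatorname{cv}(H^*)$ contains

$$V=\Big\{\sum_{j\ge0}e_jb^{-\gamma j}:\ e_j\in\{0,\dots,b^l-1\}\Big\}.$$

If $\gamma=l$, then $V$ is an interval. If $\gamma>l$, then $V$ consists of $b^l$ disjoint copies of itself with ratio $b^{-\gamma}$, so $\dim_HV=l/\gamma$.

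Finally, choose $m-1$ nonnegative smooth bumps $f_j$ of integral $1$ in further disjoint subcubes. Put

$$F_j(\Omega)=\int_\Omega f_j\quad(j<m),\qquad F_m=H^*-\sum_{j<m}F_j.$$

Then $F$ depends on $N$ integrals. With $\lambda=(1,\dots,1)$, every critical point of $H^*$ is critical for $F$, and its intersections with the new subcubes are arbitrary. Thus $\operatorname{cv}(F)$ contains the image of $[0,1]^{m-1}\times V$ under an invertible linear map. Q.E.D.

Theorems 1, 7, and 9 together prove (3).

*Remark.* The values of $F$ at its weak local minima always have dimension at most $m-1$. Indeed, each such point is a weak minimum over a member of a countable base of $\Gamma^n$. No two values belonging to the same member are strictly ordered, so projection along $(1,\dots,1)$ is bi-Lipschitz on these values. When $\gamma=N-m$ in Theorem 9, every value in some open set is therefore taken at a point satisfying (1) with strictly positive multipliers, but almost none is taken at a weak local minimum.

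We conclude with the constrained problem.

COROLLARY 10. *In the statements involving $r$, assume that $X=[0,1]^d$ and that the integrands are $C^r$.*

(a) *Let $(F,G)$ depend on $N$ integrals, with $N\le m+2$ or $r>d(N-m-1)$. For almost every $c$, the values of $F$ at the feasible points satisfying* (1) *form a null set.*

(b) *Let $G$ depend on $N$ integrals, with $N\le3$ or $r>d(N-2)$. For almost every $c$, condition* (2) *holds at every feasible point.*

(c) *Let $N\ge4$, $r<d(N-2)$, and $p\ge1$. There are a function $G$, quadratic in $N$ integrals, and a nonempty open set of $c$ for each of which* (2) *fails at a feasible point.*

*Proof.* For a feasible $\Omega$, let $J$ be the set of active constraints. Write $G_J$ and $c_J$ for the corresponding components.

(a) If (1) holds, then $u$ is supported in $J$, and so $(F(\Omega),c_J)\in\operatorname{cv}(F,G_J)$. This set is null by Theorem 1 or Theorem 7. When $m+|J|>N$, the whole range is null. Apply Fubini's theorem for each of the finitely many $J$.

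(b) If (2) fails, the convex set $\{G(\Omega)-c+DG(\Omega;\Lambda):\Lambda\in\Gamma^n\}$ misses the open negative orthant. Separation gives a nonzero $u\geqq0$ such that

$$u\cdot(G(\Omega)-c)+u\cdot DG(\Omega;\Lambda)\ge0\quad\text{for all }\Lambda.$$

Taking $\Lambda=\Omega$ shows that $u$ is supported in $J$. Hence $J\ne\emptyset$ and $c_J\in\operatorname{cv}(G_J)$. This set is null, as in (a).

(c) By Theorem 9 with $m=1$, there is a function $H^*$ whose critical values contain an open interval $V$. Put $G=(H^*,0,\dots,0)$. If $c_1\in V$ and $c_2,\dots,c_p>0$, then a critical point of $H^*$ with value $c_1$ is feasible and violates (2). Q.E.D.
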